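# The minimax rate, up to logarithmic factors, for collapsed tables of recursive graphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A contingency table follows a recursive model with a known graph and is collapsed onto an arbitrary set of variables, so that the other variables become hidden. We determine the minimax $L^1$ risk for estimating the marginal distribution, for all graphs, numbers of levels and sample sizes, up to a constant and a power of a logarithm. The constant and the power depend only on the number of variables. The rate is read from a minimum-cost flow problem. In tables with many levels it can pass through the regimes $n^{-1/4},n^{-1/3},n^{-3/8},\dots$ before it reaches $n^{-1/2}$. To the same accuracy, the largest loss caused by collapsing is determined by the ratio of two minimum cuts.

*Some key words:* Bayesian network; Collapsibility; Hidden variable; Minimax risk; Minimum-cost flow; Moral graph; Trek separation.

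## 1 INTRODUCTION

A large contingency table is often collapsed because most of its cells are empty, or because some of its variables are not recorded. The theory of collapsibility identifies the cases in which this leaves the fitted margin unchanged. Asmussen and Edwards (1983) and Frydenberg (1990) treated log-linear and undirected graphical models. For recursive models, Kim and Kim (2006) showed that maximum likelihood fitting commutes with summation over a set of variables exactly when these can be removed one at a time under a local condition on the graph. Xie and Geng (2009), Heng, Sun and Guo (2026) and Deng et al. (2026) developed this theory further. Guo, Perković and Rotnitzky (2023) found the variables that can be dropped without asymptotic loss in estimating a causal effect.

The conditions for collapsibility are restrictive. When they fail, the collapsed table follows a model with hidden variables, and the practical question remains: how accurately can its distribution be estimated from $n$ observations?

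Without hidden variables, the answer is governed by the sizes of the conditional probability tables (Canonne et al. 2017; Brustle, Cai and Daskalakis 2020). The resulting upper bounds persist when variables are hidden (Dasgupta 1997; Brustle et al. 2020), but they grow without limit with the number of hidden levels. Evans (2018) found the dimension of the marginal model when the hidden state spaces are unrestricted. Jain and Orlitsky (2020) obtained nearly matching risk bounds for two-way tables of low rank, which covers one hidden parent of two observed variables. We know of no earlier determination of the risk for a general graph, jointly in the sample size and the numbers of levels.

Our goal is to supply one, up to logarithmic factors, when the number of variables is regarded as fixed. No positivity or identifiability is assumed. The rate is in general not of the form $(d/n)^{1/2}$ for any dimension $d$. The number of parameters that matter grows with the accuracy sought, and its logarithm is the value of a maximum flow with a limited budget.

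Section 2 introduces notation and the flow network. Section 3 states the main result, Theorem 3.2, with two examples. Section 4 relates the rate to the moral graph and compares the collapsed table with the full one. Section 5 contains closing remarks, and the longer proofs are in the appendices.

## 2 GRAPHICAL TERMINOLOGY AND NOTATION

Let $\mathcal G=(V,E)$ be a directed acyclic graph with $m$ nodes. The *family* of a node $u$ is $fa(u)=\{u\}\cup pa(u)$, and $fa(R)=\bigcup_{u\in R}fa(u)$. The variable $X_u$ takes values in a finite set $\mathcal X_u$ of $k_u\ge2$ levels. We put $k_S=\prod_{u\in S}k_u$ and $b_u=\log k_u$, where $\log$ has base 2. For a vector $\ell$ indexed by $V$ we write $\ell(S)=\sum_{u\in S}\ell_u$. The notation $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $m$.

The *recursive model* consists of all distributions $P(x)=\prod_uP_u(x_u\mid x_{pa(u)})$, zeros being allowed. Fix a nonempty $A\subseteq V$, and let $P_A$ be the margin of $P$ on $A$. For $S=A$ or $S=V$ define
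$$r_S(n)=\inf_{\widehat Q}\ \sup_P\ \mathbb E\,\|\widehat Q-P_A\|_1 ,$$
where $P$ ranges over the model and $\widehat Q$ over estimators based on $n$ independent observations of $X_S$. Thus $r_A$ is the risk from the collapsed table and $r_V$ the risk from the full table.

Deleting a terminal node outside $A$ changes neither risk, since an estimator may ignore that variable and the model allows it to be constant. We therefore assume that every node lies in $A$ or has a directed path to $A$.

A *trek* from $F$ to $F'$ is a pair of directed paths with a common first node, the *top*. The *left* path ends in $F$ and the *right* path ends in $F'$. The paths may meet and may have length zero. A pair of sets $(C,D)$ *t-separates* $F$ from $F'$ if every such trek has a node of $C$ on its left path or a node of $D$ on its right path (Sullivant, Talaska and Draisma 2010). The *moral graph* joins two nodes when they lie in a common family.

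We now extend the network by which Sullivant et al. represent treks. Introduce a new symbol $o$ and put $fa(o)=A$. The network $\mathcal N$ has two vertices $u^-$ and $u^+$ for each $u\in V$, and a vertex $[w]$ for each $w\in V\cup\{o\}$. Its arcs are

- $[w]\to u^-$ for $w\in V$ and $u\in fa(w)$;
- $u^-\to p^-$ and $p^+\to u^+$ for $p\in pa(u)$;
- $u^-\to u^+$ for $u\in V$;
- $u^+\to[w]$ for $w\in V\cup\{o\}$ and $u\in fa(w)$.

An arc that enters $[w]$ with $w\in V$ costs one unit. All other arcs are free.

A *route* from $v\in V$ is a directed path in $\mathcal N$ from $[v]$ to $[o]$. A route of cost $j$ visits vertices $[w_0],\dots,[w_{j+1}]$, with $w_0=v$ and $w_{j+1}=o$. Between $[w_i]$ and $[w_{i+1}]$ it goes up the left path and down the right path of a trek from $fa(w_i)$ to $fa(w_{i+1})$. So a route is a chain of treks, and each change of trek costs one unit.

A *flow* from $v$ gives nonnegative weights to the routes from $v$, with total weight at most $b_u$ through $u^-$ and at most $b_u$ through $u^+$, for every $u$. Its *value* is the total weight, and its *cost* is the weighted sum of the costs of its routes. The standard facts about flows that we use are in Ahuja, Magnanti and Orlin (1993).

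## 3 COLLAPSING ONTO AN ARBITRARY SET OF VARIABLES

**Definition 3.1.** *For $e\ge0$, let $h_v(e)$ be the largest value of a flow from $v$ of cost at most $e$, and let $h(e)=\max_{v\in V}h_v(e)$. The* flow rate *is*
$$\rho_n=\max_{e\ge0}\ \min\left\{2^{-e},\ \frac{2^{h(e)}}{n}\right\}^{1/2}.$$

Each $h_v$ is the value function of a linear program, which has polynomial size when written in terms of arcs. It is continuous, nondecreasing, concave and piecewise linear. Hence $\rho_n=1$ for $n\le2^{h(0)}$, and for larger $n$
$$\rho_n=2^{-e/2},\qquad\text{where } e \text{ solves } e+h(e)=\log n. \tag{1}$$

**Theorem 3.2.** *For every recursive model on $m$ variables, every nonempty set $A$, all numbers of levels and all $n\ge1$,*
$$\rho_n\ \lesssim\ r_A(n)\ \lesssim\ \{\log(nk_A)\}^m\,\rho_n .$$

**Proof:** See Appendix B.

The numbers of hidden levels enter only through $\rho_n$. They do not appear in the constants or in the logarithm.

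For the upper bound, we expand $P_A$ in a series of signed tables by sampling the mechanism of each node at all scales. This combines Maurey's empirical method (Pisier 1981) with the mixed differences of multi-index Monte Carlo (Haji-Ali, Nobile and Tempone 2016). The main step is to show that every term of the series is either small or built from a few sparse tables.

For the lower bound, we turn a flow into a linear code, as in Jaggi et al. (2005), and perturb every node by random signs. The moment calculation is modelled on that for random tensor networks (Hayden et al. 2016).

**Example 3.3.** Consider $1\to3\leftarrow5\to4\leftarrow2$ with $A=\{1,2,3,4\}$. Let the observed variables have $k$ levels, and let $k_5\ge k^2$. At most $\log k$ units of flow can end at each observed node. From $fa(3)$, the nodes 1, 3 and 4 are reached free of cost. Node 2 requires a change of trek, which can be made in $fa(4)$. The capacities allow all four amounts at once. The family of 4 is symmetric, and the other families are contained in these two. Thus $h(e)=3\log k+\min(e,\log k)$, and
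$$\rho_n=\begin{cases}1,&n\le k^3,\\ (k^3/n)^{1/4},&k^3\le n\le k^5,\\ (k^4/n)^{1/2},&n\ge k^5.\end{cases}$$
□

**Example 3.4.** Let $A=\{a_1,\dots,a_{2q+1}\}$ consist of variables with $k$ levels. Give each consecutive pair its own hidden parent with at least $k^q$ levels, and include no other arrows. The cheapest route from $a_i$ that ends at $a_{i\pm d}$ costs $\max(d-1,0)$. The best flow starts at the middle node and fills the observed nodes in order of distance, so that $h(j(j-1)\log k)=(2j+1)\log k$ for $1\le j\le q$, with linear interpolation. By (1), for $1\le j<q$,
$$\rho_n=\left(\frac{k^{j+2}}n\right)^{j/(2j+2)}\qquad\text{when }k^{j^2+j+1}\le n\le k^{j^2+3j+3}.$$
For large $k$, estimation becomes possible near $n=k^3$, although the table has $k^{2q+1}$ cells. The parametric rate $(k^{2q+1}/n)^{1/2}$ takes over only at $n=k^{q^2+q+1}$. □

## 4 THE MORAL GRAPH AND THE LOSS FROM COLLAPSING

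We first identify the two ends of the curve $\rho_n$, and then use them to compare $r_A$ with $r_V$.

**Definition 4.1.** *The* trek width *$\tau$ and the* moral width *$\sigma$ of $A$ are*
$$\tau=\max_v\ \min\{k_Ck_D:\ (C,D)\text{ t-separates }fa(v)\text{ from }A\},$$
$$\sigma=\max_v\ \min\{k_S:\ S\text{ meets every path from }fa(v)\text{ to }A\text{ in the moral graph}\}.$$
*Paths include their endpoints and may have length zero.*

**Theorem 4.2.** *We have $h(0)=\log\tau$, and $h(e)=\log\sigma$ for $e\ge(m-1)\log\sigma$. Hence $\tau\le\sigma$, $\rho_n=1$ for $n\le\tau$, and $\rho_n=(\sigma/n)^{1/2}$ for $n\ge\sigma^m$. The range between splits into finitely many intervals, on each of which $\rho_n$ is proportional to $n^{-1/2}$ or to $n^{-j/(2j+2)}$ for a positive integer $j$.*

**Proof:** Routes of cost zero are single treks, so the max-flow min-cut theorem gives $h(0)=\log\tau$.

A path $u_0,\dots,u_j$ from $fa(v)$ to $A$ in the moral graph gives a chain of treks of length zero. This chain contains a route of cost at most $j\le m-1$. The max-flow min-cut theorem in the moral graph, with node capacities $b_u$, now gives $h((m-1)\log\sigma)\ge\log\sigma$.

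Conversely, let $S$ meet every such path. Let $K$ be the set of nodes joined to $fa(v)$ by a moral path that avoids $S$, and put $R=\{v\}\cup\{u\in V:fa(u)\cap K\ne\emptyset\}$. Then $K\subseteq R$, $fa(R)\subseteq K\cup S$ and $K\cap A=\emptyset$. Delete $u^+$ for $u\in S\cap R$ and $u^-$ for $u\in S\setminus R$. No remaining arc leaves the set
$$\{[u],u^-:u\in R\}\cup\{u^+:u\in K\},$$
which contains $[v]$ but not $[o]$. Thus $h_v(e)\le b(S)$ for all $e$.

Finally, the marginal cost of increasing a cheapest flow is the cost of an augmenting path, which is an integer. So every slope of $h$ is $0$ or $1/j$ for some positive integer $j$, and the last assertion follows from (1). □

For the full table, let $\widehat P=\prod_u n_{fa(u)}/n_{pa(u)}$ be the maximum likelihood estimate, where $n_S$ is the marginal table of counts. At an empty parent cell, any conditional distribution may be used. Put $k^*=\max_uk_{fa(u)}$.

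**Theorem 4.3.** *For all $n\ge1$,*
$$\min\{1,(\tau/n)^{1/2}\}\ \lesssim\ r_V(n)\ \lesssim\ (\tau/n)^{1/2}+k^*/n ,$$
*and the margin of $\widehat P$ attains the upper bound.*

**Proof:** See Appendix B.

**Corollary 4.4.**

(i) *For all $n$, $\ r_A(n)/r_V(n)\lesssim\{\log(nk_A)\}^m(\sigma/\tau)^{1/2}$.*

(ii) *For $n\ge\max\{\sigma^m,(k^*)^2\}$, $\ r_A(n)/r_V(n)\gtrsim(\sigma/\tau)^{1/2}$.*

(iii) *If $V\setminus A$ is sequentially removable in the sense of Kim and Kim (2006), then $\sigma=\tau$.*

**Proof:** Parts (i) and (ii) follow from the three theorems, since $\rho_n\le\min\{1,(\sigma/n)^{1/2}\}$. For (iii), Kim and Kim show that removability depends only on the graph, and that reversing the arrows out of a removable node gives a Markov equivalent graph. The node is then terminal and may be deleted. Hence $r_A=r_V$ for all numbers of levels. Replacing each $k_u$ by $k_u^t$ raises $\sigma/\tau$ to the power $t$, so (ii) forces $\sigma=\tau$. □

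**Example 4.5.** The converse of (iii) fails. Consider $2\leftarrow1\to3$ with $A=\{2,3\}$ and $k_1\le k_2=k_3=k$. Node 1 is not removable, but $\sigma=\tau=k_1k$. Collapsing therefore costs at most a logarithmic factor at every sample size, and the rate agrees with that of Jain and Orlitsky (2020). In Example 3.4, by contrast, $(\sigma/\tau)^{1/2}=k^{q-1}$. □

## 5 CONCLUDING REMARKS

Kim and Kim (2006) observed that collapsibility of a recursive model cannot be decided from its moral graph. The results above give this observation a quantitative form. Up to logarithmic factors, the moral graph determines the risk from the collapsed table in very large samples, while treks determine the risk from the full table. Treks also determine the sample size at which either table first becomes useful. The flow problem describes the risk from the collapsed table at every sample size in between.

The results have three limitations. The constants and the power of the logarithm grow with $m$, so the bounds are intended for a fixed graph whose variables may have many levels. The estimator behind Theorem 3.2 searches a very large finite set and is not computationally efficient. Finally, our bounds do not in general determine $r_V(n)$ for $\tau<n<(k^*)^2/\tau$.

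## APPENDIX A: Two tools from estimation theory

The first tool is the minimum distance estimator of Yatracos (1985). The form below follows from Theorem 6.3 of Devroye and Lugosi (2001) and Hoeffding's inequality.

**Theorem A.1.** *For a finite class $\mathcal Q$ of distributions there is an estimator such that, given $n$ observations from any $P$,*
$$\mathbb E\|\widehat Q-P\|_1\le3\min_{Q\in\mathcal Q}\|Q-P\|_1+4\{\ln(2|\mathcal Q|^2)/(2n)\}^{1/2}.$$

The second is a version for absolute error of the van Trees inequality (Gill and Levit 1995). We write $\preceq$ for the positive semidefinite order.

**Lemma A.2.** *Let $\theta$ have independent coordinates with density $\beta^{-1}\cos^2(\pi t/2\beta)$ on $[-\beta,\beta]$. Suppose that the data take finitely many values, with probabilities that are positive and smooth in $\theta$, and have Fisher information $\mathcal I(\theta)$. If $\pi^2\beta^{-2}I+\mathcal I(\theta)\preceq J$ for all $\theta$, then for every vector $a$ and every estimator $\hat q$,*
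$$\mathbb E|\hat q-a^\top\theta|\ge\tfrac14(a^\top J^{-1}a)^{1/2}.$$

**Proof:** Assume $a\neq0$. Put $\gamma=a^\top J^{-1}a$, $t=\gamma^{1/2}/2$ and $D=\hat q-a^\top\theta$. Let $S$ be the gradient in $\theta$ of the natural logarithm of the joint density. The prior has information $\pi^2\beta^{-2}I$, so $\mathbb ESS^\top\preceq J$. Let $\chi$ denote truncation to $[-t,t]$. Integration by parts and the Cauchy–Schwarz inequality give
$$\gamma\Pr(|D|<t)=\mathbb E\{\chi(D)\,a^\top J^{-1}S\}\le t\gamma^{1/2}=\gamma/2 .$$
Hence $\mathbb E|D|\ge t/2$. □

## APPENDIX B: Proofs of Theorems 3.2 and 4.3

### A partition lemma

Say that a pair $(U,C)$ of disjoint subsets of $V$ *generates* $S$ if $S\cup fa(U)\subseteq U\cup C$. We use two facts.

**(F1)** Suppose that $x_u=\xi_u(x_{pa(u)})$ for all $u$, for some functions $\xi_u$. If $(U,C)$ generates $S$, then $x_S$ is a function of $x_C$ and $(\xi_u)_{u\in U}$. Indeed, the coordinates in $U$ can be computed in topological order.

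**(F2)** If $(C,D)$ t-separates $F$ from $F'$, there are disjoint sets $U,U'$ such that $(U,C)$ generates $F$ and $(U',D)$ generates $F'$. Take for $U$ the nodes with a directed path to $F$ avoiding $C$, and for $U'$ those with a directed path to $F'$ avoiding $D$.

For $\ell\in\{0,1,2,\dots\}^V$ define
$$g(S)=\min\{\ell(U)+b(C):\ (U,C)\text{ generates }S\},\qquad d(\ell)=\ell(V)-g(A).$$
Since $(V,\emptyset)$ and $(\emptyset,A)$ generate $A$,
$$d(\ell)\ge0\quad\text{and}\quad\ell(V)\le d(\ell)+b(A). \tag{B.1}$$
For $R\subseteq V\cup\{o\}$, let $R^c$ be its complement in $V\cup\{o\}$, and put $\partial R=fa(R)\cap fa(R^c)$.

**Lemma B.1.** *For every $\ell$ there is a partition of $V$ into sets $R$ with $g(\partial R)\le h(d(\ell))$.*

**Proof:** The function $g$ is nondecreasing. It is also submodular. To see this, write $W=U\cup C$. The objective $\ell(U)-b(U)+b(W)$ is modular in $(U,W)$, and the constraint $S\cup fa(U)\subseteq W$ is preserved under unions and intersections of triples $(S,U,W)$.

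A node can always be moved from $U$ to $C$. So $g$ is unchanged when each $\ell_u$ is replaced by $\min(\ell_u,b_u)$, and $g(V)=\sum_u\min(\ell_u,b_u)\le\ell(V)$. By (F2), whenever $(C,D)$ t-separates $F$ from $F'$,
$$g(F)+g(F')\le g(V)+b(C)+b(D). \tag{B.2}$$

Put $f(R)=g(fa(R))+g(fa(R^c))-g(V)$. This function is symmetric and submodular, and $g(\partial R)\le f(R)$. We claim that each $v\in V$ lies in a set $R\subseteq V$ with $f(R)\le h_v(d(\ell))$.

By linear programming duality, there are lengths $y_\nu\ge0$ for the vertices $\nu=u^\pm$, and a length $\lambda\ge0$ for the arcs of unit cost, such that every route from $v$ has length at least 1 and
$$h_v(d(\ell))=\sum_ub_u(y_{u^-}+y_{u^+})+\lambda\,d(\ell).$$
Let $\delta(\nu)\in[0,\infty]$ be the distance from $[v]$ to $\nu$, not counting the length of $\nu$ itself. For $t\ge0$ put
$$R_t=\{w\in V:\delta([w])\le t\},\qquad Z_t=\{\nu=u^\pm:\ \delta(\nu)\le t<\delta(\nu)+y_\nu\}.$$
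Let $b(Z_t)$ be the total capacity of $Z_t$.

Let $t<1$, and view a trek from $fa(R_t)$ to $fa(R_{t+\lambda}^c)$ as a path in $\mathcal N$. Its first vertex has $\delta\le t$. Its last vertex has $\delta+y>t$, because it has an arc either to $[o]$, at distance at least 1, or to some $[w]$ at distance more than $t+\lambda$. The first vertex of the trek with $\delta+y>t$ therefore lies in $Z_t$. Writing $\gamma(t)=g(fa(R_t^c))$, we get from (B.2)
$$f(R_t)\le b(Z_t)+\gamma(t)-\gamma(t+\lambda).$$
Integrate over $0\le t<1$. The first term contributes at most $\sum_ub_u(y_{u^-}+y_{u^+})$. Since $g(A)\le\gamma\le g(V)$, the others contribute
$$\int_0^\lambda\{\gamma(t)-\gamma(t+1)\}\,dt\le\lambda\,d(\ell).$$
So some $R_t$ proves the claim.

Now cover $V$ by subsets with $f\le h(d(\ell))$, choosing a cover whose sets have the least total size. Symmetry and submodularity give
$$f(R\setminus R')+f(R'\setminus R)\le f(R)+f(R').$$
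If two sets of the cover met, one of them could thus be replaced by its difference with the other, reducing the total size. Hence the cover is a partition. □

### Proof of the upper bound in Theorem 3.2

*Step 1: a series for $P_A$.* Fix $P$ in the model. For each $u$ let $\xi_{u,1},\xi_{u,2},\dots$ be identically distributed random functions from $\mathcal X_{pa(u)}$ to $\mathcal X_u$, such that $\xi_{u,j}(x_{pa(u)})$ has law $P_u(\cdot\mid x_{pa(u)})$. Take all these functions independent. For $\ell$ as above define
$$\phi_u(x_{fa(u)})=2^{-\ell_u}\sum_{j=1}^{2^{\ell_u}}\varepsilon_{u,j}\,1\{\xi_{u,j}(x_{pa(u)})=x_u\},\qquad\Delta_\ell(x_A)=\sum_{x_{V\setminus A}}\prod_u\phi_u .$$
Here $\varepsilon_{u,j}=-1$ if $j\le2^{\ell_u-1}$ and $\varepsilon_{u,j}=1$ otherwise.

The sum of $\phi_u$ over $0\le\ell_u\le N$ is the average of the first $2^N$ indicators. By the law of large numbers, the sum of $\Delta_\ell$ over $\{0,\dots,N\}^V$ tends to $P_A$ almost surely.

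For an index vector $j=(j_u)$ with $1\le j_u\le2^{\ell_u}$, let $x(j)$ solve $x_u=\xi_{u,j_u}(x_{pa(u)})$. Then $\Delta_\ell$ is the average over $j$ of the point masses at $x_A(j)$, with signs $\prod_u\varepsilon_{u,j_u}$.

*Step 2: terms with large $d(\ell)$ are small.* We show that
$$\mathbb E\|\Delta_\ell\|_1\le2^{(m-d(\ell))/2}. \tag{B.3}$$
Let $(U,C)$ attain $g(A)$, and put $Y=V\setminus U$, so that $d(\ell)=\ell(Y)-b(C)$. For fixed $j_U$, let $M$ be the signed average over $j_Y$ of the point masses at $x_C(j)$. By (F1), $\|\Delta_\ell\|_1$ is at most the average of $\|M\|_1$ over $j_U$.

At each $u\in Y$ with $\ell_u\ge1$, pair the index $i\le2^{\ell_u-1}$ with $i+2^{\ell_u-1}$. Products of these pairs divide the vectors $j_Y$ into blocks of a common size, at most $2^m$. Two distinct blocks use different pairs at some node. Exchanging the two functions in the first block's pair preserves the joint law, reverses the sign of the first block's sum, and leaves the second block's sum unchanged. The block sums are therefore orthogonal in expectation, and $\mathbb E\|M\|_2^2\le2^{m-\ell(Y)}$. Since $M$ has $k_C$ cells, (B.3) follows by the Cauchy–Schwarz inequality.

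Fix $e\ge0$ and put $L=e+b(A)\ge1$. By (B.1), at most $(t+b(A)+1)^m$ vectors $\ell$ have $d(\ell)\le t$. So the series converges absolutely almost surely, and
$$\mathbb E\Big\|P_A-\sum_{d(\ell)\le e}\Delta_\ell\Big\|_1\le\sum_{i\ge0}(L+i+2)^m\,2^{(m-e-i)/2}\lesssim L^m2^{-e/2}. \tag{B.4}$$

*Step 3: the other terms have short descriptions.* Let $d(\ell)\le e$, so that $\ell(V)\le L$, and take the partition of Lemma B.1. For a part $R$, the nodes of $fa(R)\setminus\partial R$ lie in $R\setminus A$ and occur in no factor $\phi_u$ with $u\notin R$. Sum $\prod_{u\in R}\phi_u$ over their levels, and call the result $\psi_R(x_{\partial R})$. Then $\prod_R\psi_R$ is a margin of $\prod_u\phi_u$, and $\Delta_\ell$ is a margin of $\prod_R\psi_R$.

The entries of $\psi_R$ are integer multiples of $2^{-\ell(V)}$. They lie in $[-1,1]$, as one sees by summing in reverse topological order and using $\sum_{x_u}|\phi_u|\le1$.

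The product $\prod_u\phi_u$ vanishes outside the set of points $x(j)$. We may therefore set each $\psi_R$ to zero outside the set of projections $x_{\partial R}(j)$ without changing $\prod_R\psi_R$. By (F1), $\psi_R$ then has at most $2^{g(\partial R)}\le2^{h(e)}$ nonzero entries.

Relabel the levels of each hidden variable so that those occurring in the points $x(j)$ come first. This does not change $\Delta_\ell$. A nonzero entry now has at most $2^{mL}$ possible positions and $2^{3L}$ possible values. So, as $P$ and the sampled functions vary, the logarithm of the number of possible tables $\Delta_\ell$ is $\lesssim L2^{h(e)}$. The logarithm of the number of possible sums in (B.4) is therefore $\lesssim L^{m+1}2^{h(e)}$.

*Step 4: estimation.* By (B.4), every $P_A$ is within a common distance $\eta\lesssim L^m2^{-e/2}$ of one of these sums. For each sum that is within $\eta$ of some margin from the model, choose one such margin. The resulting class $\mathcal Q$ approximates every $P_A$ within $2\eta$. Theorem A.1 gives
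$$r_A(n)\lesssim L^m2^{-e/2}+\{L^{m+1}2^{h(e)}/n\}^{1/2}.$$
If $n>2^{h(0)}$, take $e$ from (1). Then $L\le\log(nk_A)$, and the bound follows. Otherwise $\rho_n=1$ and the bound is trivial. □

### Proof of the lower bound in Theorem 3.2

Fix $e\ge0$, and choose $v$ with $h_v(e)=h(e)$. We must show that $r_A(n)^2\gtrsim\min\{2^{-e},2^{h(e)}/n\}$.

*Step 1: a linear code.* Restrict $X_u$ to levels that consist of $b'_u=\lfloor b_u\rfloor-1$ *code bits* and one sign $y_u\in\{-1,1\}$. Lowering the capacities from $b_u$ to $b'_u$ removes at most $4m$ units of flow. By the integrality theorem for minimum-cost flows, there are $\varphi\ge h(e)-4m-1$ routes from $v$, counted with multiplicity, that respect the capacities $b'_u$ and have total cost $c\le e$. Together they contain $\varphi+c$ treks.

Give each trek its own *source bit* among the code bits of its top. At each later node of a left path, assign to that path a code bit that is not a source bit, using different bits for different left paths. Do the same for the right paths. The capacities make this possible. A left path and a right path may share a bit.

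Let the source bits form a uniform vector $s\in\mathbb F_2^{\varphi+c}$. We define the other code bits, in topological order, as linear forms in $s$. We maintain the property that the last defined bits of the left paths form a basis of the linear forms, and likewise for the right paths. A bit on no path is zero. A bit on one path copies its predecessor on that path.

Suppose a bit lies on two paths, with predecessors $\alpha_1$ and $\alpha_2$. It must avoid two hyperplanes $H_1$ and $H_2$, spanned by the other members of the two bases, and we know that $\alpha_i\notin H_i$. A vector space is not the union of two proper subspaces, so some form in the span of $\alpha_1,\alpha_2$ avoids both. We use that form. In the end, the final bits of the left paths form a basis, and so do the final bits of the right paths.

For $w\in V\cup\{o\}$, let $z_w=z_w(s)$ be the vector of code bits of $fa(w)$, and let $\Lambda_w$ be their span. Put $\Lambda_R=\sum_{w\in R}\Lambda_w$. For $v\in W\subseteq V$ define
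$$c_W=\dim\Lambda_{W\cup\{o\}}-\dim\Lambda_o,\qquad\mu_W=\min_{v\in R\subseteq W}\dim\big(\Lambda_R\cap\Lambda_{(W\setminus R)\cup\{o\}}\big).$$
We claim that
$$c_V\le c\quad\text{and}\quad\mu_V\ge\varphi. \tag{B.5}$$
The first inequality holds because the last treks of the routes give $\dim\Lambda_o\ge\varphi$. For the second, let $v\in R\subseteq V$. Each visit of a route to $[w]$ with $w\in R$ supplies the final bit of a left path in $\Lambda_R$. Each visit to $[w]$ with $w\in R^c$ supplies the final bit of a right path in $\Lambda_{R^c}$. There are $2\varphi+c$ visits in all, so $\dim\Lambda_R+\dim\Lambda_{R^c}\ge2\varphi+c$. The whole space has dimension $\varphi+c$, which proves (B.5).

*Step 2: a submodel.* Each $u\notin A$ selects one of its children. Following the selections leads from any node to a first node $a\in A$. Let $V_a$ be the set of nodes that lead to $a$, including $a$, and put $V_B=\bigcup_{a\in B}V_a$.

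After forming its code bits, node $u$ draws a sign $\zeta_u$ with mean $\theta_u(z_u)$. It sets $y_u$ equal to $\zeta_u$ times the product of the $y_p$ over the parents $p$ that selected it. For any functions $\theta_u$ with values in $[-1,1]$, this defines a distribution in the recursive model, and $y_a=\prod_{u\in V_a}\zeta_u$ for $a\in A$. Relative to the uniform distribution on its range, the observation $(z_o,(y_a)_{a\in A})$ has density
$$p=\mathbb E\Big[\prod_{a\in A}\Big(1+y_a\prod_{u\in V_a}\theta_u\Big)\,\Big|\,z_o\Big]=\sum_{B\subseteq A}\Big(\prod_{a\in B}y_a\Big)\,\mathbb E\Big[\prod_{u\in V_B}\theta_u\,\Big|\,z_o\Big], \tag{B.6}$$
where the expectations are over $s$.

For $u\ne v$ take $\theta_u=\omega_u/2$, where all the values $\omega_u(z_u)$ are independent uniform signs. Regard $\theta=\theta_v$ as a parameter vector with one coordinate for each value of $z_v$. Give it the prior of Lemma A.2, with $\beta\le1/2$ to be chosen. Then $p\ge2^{-m}$.

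Let $\mathcal W$ be the collection of sets $V_B$ that contain $v$. It includes $V$. For $W\in\mathcal W$ define a vector $a_W(z_o)$ and a matrix $G_W$, both depending on $\omega$, by
$$a_W(z_o)^\top\theta=\mathbb E\Big[\theta(z_v)\prod_{u\in W\setminus\{v\}}\omega_u(z_u)\,\Big|\,z_o\Big],\qquad G_W=\mathbb E_{z_o}\,a_Wa_W^\top .$$
The products $\prod_{a\in B}y_a$ in (B.6) are orthonormal. So, for fixed $\omega$, the Fisher information of the sample satisfies
$$\mathcal I(\theta)\preceq2^mn\sum_{W\in\mathcal W}G_W. \tag{B.7}$$
By extracting the coefficient of $\prod_{a\in B}y_a$, any estimator $\widehat Q$ of $P_A$ yields estimators $\hat q(z_o)$ with
$$\mathbb E_{z_o}|\hat q(z_o)-a_W(z_o)^\top\theta|\le2^m\|\widehat Q-P_A\|_1 . \tag{B.8}$$

*Step 3: moments.* With expectations over $\omega$ and $z_o$, we claim that
$$\operatorname{rank}G_W\le2^{\mu_W},\qquad\mathbb E\operatorname{tr}G_W=2^{-c_W}, \tag{B.9}$$
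$$\mathbb E\operatorname{tr}G_W^2\le3^m2^{-2c_W-\mu_W},\qquad\mathbb E\|a_W\|_2^4\le3^m2^{-2c_W}. \tag{B.10}$$

For the rank, let $R$ attain $\mu_W$. Expand $\theta\prod_{u\in R\setminus\{v\}}\omega_u$ in the characters $(-1)^{\alpha(s)}$, $\alpha\in\Lambda_R$. The remaining factors, and the indicator of a value of $z_o$, involve only characters from $\Lambda_{(W\setminus R)\cup\{o\}}$. So only the $2^{\mu_W}$ coefficients indexed by the intersection affect the numbers $a_W(z_o)^\top\theta$.

For the trace, take independent uniform vectors $s_1,s_2$. Averaging over $\omega$ shows that $\mathbb E\|a_W\|_2^2$ is the probability that $z_u(s_1)=z_u(s_2)$ for all $u\in W$, given $z_o(s_1)=z_o(s_2)$. This probability is $2^{-c_W}$.

For (B.10), take independent uniform vectors $s_1,\dots,s_4$. Say that $w$ satisfies the pairing $12|34$ if $z_w(s_1)=z_w(s_2)$ and $z_w(s_3)=z_w(s_4)$, and similarly for $13|24$ and $14|23$. Assign at least one pairing to each $w\in W\cup\{o\}$. Let $\Lambda^1,\Lambda^2,\Lambda^3$ be the sums of the spaces $\Lambda_w$ assigned to the three pairings, and put $\Lambda=\Lambda_{W\cup\{o\}}$.

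Suppose that all the assigned pairings are satisfied. Then $s_1$ determines the values at $s_2$ of the forms in $\Lambda^1$. Next, $s_1$ and $s_2$ determine the values at $s_3$ of the forms in $\Lambda^2+\Lambda^3$. Finally, the first three vectors determine the values at $s_4$ of the forms in $\Lambda$. The probability of the event is thus at most
$$2^{-\dim\Lambda^1-\dim(\Lambda^2+\Lambda^3)-\dim\Lambda}=2^{-2\dim\Lambda-\dim\{\Lambda^1\cap(\Lambda^2+\Lambda^3)\}}. \tag{B.11}$$
Also, the mean over $\omega$ of $\prod_{i=1}^4\omega_u(z_u(s_i))$ is 1 if $u$ satisfies some pairing, and 0 otherwise.

Now $\operatorname{tr}G_W^2$ is the mean of $\{a_W(z)^\top a_W(z')\}^2$ over two independent copies $z,z'$ of $z_o$. Its expectation is therefore the probability that $v$ satisfies $13|24$ and every other node of $W$ satisfies some pairing, given that $o$ satisfies $12|34$. There are at most $3^m$ assignments. For each, the intersection in (B.11) has dimension at least $\mu_W$. The conditioning event has probability $2^{-2\dim\Lambda_o}$. This gives the first bound in (B.10).

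The quantity $\mathbb E\|a_W\|_2^4$ is the probability of the same event, given that $o$ satisfies both $12|34$ and $13|24$. The intersection in (B.11) now contains $\Lambda_o$, and the conditioning event has probability $2^{-3\dim\Lambda_o}$. This gives the second bound.

*Step 4: a component that cannot be estimated.* Put $K=4\cdot6^m$. Start with $W=V$. As long as some $W'\in\mathcal W$ has $c_{W'}<c_W$ and $2^{\mu_{W'}}>2^{\mu_W}/K$, replace $W$ by $W'$. This stops within $2^m$ steps. Mark the quantities belonging to the final set with an asterisk. By (B.5),
$$c_*\le e\quad\text{and}\quad2^{\mu_*}\gtrsim2^{h(e)} .$$
Moreover, every $W\in\mathcal W$ has $c_W\ge c_*$ or $2^{\mu_W}\le2^{\mu_*}/K$.

Choose
$$\beta^2=\min\Big\{\frac14,\ \frac{2^{c_*+\mu_*}}{2^mKn}\Big\},\qquad\kappa=2^mn\beta^2,\qquad T=I-\Big(I+\kappa\sum_WG_W\Big)^{-1}.$$
By (B.7), Lemma A.2 applies for each fixed $\omega$ with $J^{-1}=\pi^{-2}\beta^2(I-T)$. We have $0\preceq T\preceq I$, and
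$$\operatorname{tr}T=\sum_W\operatorname{tr}\{\kappa G_W(I-T)\}\le\sum_W\operatorname{tr}\{\kappa G_W(I+\kappa G_W)^{-1}\}\le\sum_W\min\{\operatorname{rank}G_W,\ \kappa\operatorname{tr}G_W\}.$$
So (B.9) and the choice of the final set give $\mathbb E\operatorname{tr}T^2\le\mathbb E\operatorname{tr}T\le2^{m+\mu_*}/K$. By (B.10) and the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}(G_*T)\le2^{-c_*}/2$.

The nonnegative variable $\Gamma=a_*^\top(I-T)a_*$ therefore satisfies $\mathbb E\Gamma\ge2^{-c_*}/2$, while $\mathbb E\Gamma^2\le3^m2^{-2c_*}$ by (B.10). Hölder's inequality gives
$$\mathbb E\Gamma^{1/2}\ge(\mathbb E\Gamma)^{3/2}(\mathbb E\Gamma^2)^{-1/2}\gtrsim2^{-c_*/2}.$$
Apply Lemma A.2 for each $\omega$ and $z_o$, average, and use (B.8). We obtain
$$r_A(n)\gtrsim\beta\,2^{-c_*/2}\gtrsim\min\{2^{-c_*},2^{\mu_*}/n\}^{1/2}\gtrsim\min\{2^{-e},2^{h(e)}/n\}^{1/2}.$$
□

### Proof of Theorem 4.3

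For the lower bound, use the preceding construction with $e=0$, but set $\theta_u\equiv1$ for $u\ne v$. Then $2^\varphi\gtrsim\tau$, and each of $z_v$ and $z_o$ determines $s$. Observing $X_V$ or $X_A$ is equivalent to observing $(s,\zeta_v)$, where $s$ is uniform and $\zeta_v$ has conditional mean $\theta(s)$. An estimator of $P_A$ gives an estimator of $\theta$ whose average absolute error over $s$ is at most the $L^1$ loss. With $\beta=1/2$, the Fisher information is at most $2^{1-\varphi}nI$. Lemma A.2 gives $r_V(n)\ge\frac14(4\pi^2+2^{1-\varphi}n)^{-1/2}$, as required.

For the upper bound, order the nodes topologically. Let $\tilde P$ be the empirical distribution and $\widehat P_u$ the fitted conditional distributions. Write $H(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$ and $\eta=\sum_uH(\tilde P_{fa(u)},P_{fa(u)})$. Comparison with Pearson's statistic gives $\mathbb E\eta\le mk^*/n$.

Since $\tilde P_{pa(u)}\widehat P_u=\tilde P_{fa(u)}$, the triangle inequality for $H^{1/2}$ gives $H(P_{pa(u)}\widehat P_u,P_{fa(u)})\le4\eta$. Replacing the factors of $\widehat P$ by those of $P$ in topological order then gives $H(\widehat P,P)\le4m^2\eta$. Let $t_u(x_{pa(u)})\le2$ be the $L^1$ distance between $\widehat P_u$ and $P_u$. The squared $L^1$ distance is at most $4H$, so $\sum P_{pa(u)}t_u^2\le16\eta$.

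For $p,q\ge0$ and $0\le t\le2$ we have $|q-p|\,t\le3(\sqrt q-\sqrt p)^2+pt^2$. Hence any distribution $Q$ of the variables preceding $u$ satisfies
$$\sum|Q-P_{<u}|\,t_u\le3H(Q,P_{<u})+16\eta. \tag{B.12}$$
In the identity
$$\widehat P-P=\sum_u\widehat P_{<u}\,(\widehat P_u-P_u)\prod_{w>u}P_w ,$$
replace $\widehat P_{<u}$ by $\tilde P_{pa(u)}(x_{pa(u)})P(x_{<u}\mid x_{pa(u)})$. Two applications of (B.12) show that the resulting error in $L^1$ is $\lesssim\eta$. After the replacement, the margin on $A$ of the term for $u$ is
$$\frac1n\sum_{i=1}^n\big\{P_A(\cdot\mid X^i_{fa(u)})-P_A(\cdot\mid X^i_{pa(u)})\big\}, \tag{B.13}$$
where $X^1,\dots,X^n$ are the observations. This is an average of independent centred vectors.

Let $(C,D)$ t-separate $F=fa(u)$ from $A$, with $k_Ck_D\le\tau$. Represent $P$ by independent random functions $\xi_w$, as before. By (F1) and (F2), $X_F$ is a function of $(X_C,\xi_U)$ and $X_A$ is a function of $(X_D,\xi_{U'})$, where $\xi_U$ and $\xi_{U'}$ are independent. A union bound over the values of $X_C$ and $X_D$ gives distributions $Q$ and $Q'$ with
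$$\Pr(X_F=x,\ X_A=x')\le\tau\,Q(x)Q'(x').$$
It follows that $\sum_{x'}\mathbb E\{P_A(x'\mid X_F)^2\}/Q'(x')\le\tau$, the sum being over the support of $Q'$. The variance of (B.13) in the cell $x'$ is at most $\mathbb E\{P_A(x'\mid X_F)^2\}/n$. By the Cauchy–Schwarz inequality, the expected $L^1$ norm of (B.13) is at most $(\tau/n)^{1/2}$. Summing over $u$ completes the proof. □
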